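# Minimax Fast Rates for Multi-Label Learning with the Unbounded Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy base loss is unbounded and loses its curvature at large scores. Existing fast rates for Ranking loss and Macro-Averaged AUC with this base loss therefore depend on the size of the scores. We remove this dependence. Consider $n$ examples, $c$ labels, and any function class of empirical entropy $d$ on a countable input space. For Ranking loss with at most $s$ relevant labels per instance, we prove that the mixability constant has exact order $1+s^2/c$, which gives expected excess risk $O((1+s^2/c)d/n)$. For Macro-Averaged AUC, the expected excess risk is at most the average over labels of $O(\min\{1,d_j/(n\mu_j)\})$, where $d_j$ is the entropy of the $j$-th component and $\mu_j$ is its minority frequency. Worst-case finite classes match both bounds up to universal constants, the first when $n\gtrsim s^3d$. The results cover linear predictors and ReLU networks with arbitrary weights. The learners are improper, and we do not claim that they are computationally efficient.

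## 1. Introduction

A multi-label predictor gives each instance one score per label. It is trained by combining a scalar base loss over labels, pairs of labels, or pairs of instances. Its generalization theory has two main goals: to determine the effect of the number of labels $c$, and to obtain rates faster than $1/\sqrt n$ in the number of examples $n$.

Zhang & Zhang (2025) pursued both goals for bounded smooth base losses. They left fast rates for the unbounded cross-entropy loss as an open problem, and also asked for bounds that reflect sparsity and for lower bounds. Uniform deviation bounds cannot handle arbitrary unbounded scores, since one unseen example may carry an arbitrarily large loss. We therefore ask whether some learner can match the risk of the best function in the class at a fast rate.

The difficulty lies in the two pairwise metrics. In binary logistic regression, one obtains fast rates by averaging predicted probabilities. For a pairwise metric, the averaged probabilities that one item precedes another need not come from any scores. Two kinds of dependence stand in the way: 1) in Ranking loss, the labels of one instance may be arbitrarily correlated, and 2) in Macro-Averaged AUC, uncertainty about the distribution couples the two instances being compared.

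We resolve both problems for expected excess risk on countable input spaces, allowing the learner to output any score function. Our contributions are as follows.

- We prove that the cross-entropy Ranking loss is mixable, with constant $\Theta(1+s^2/c)$ when each instance has at most $s$ relevant labels. In the worst case, the labels cost nothing beyond the entropy of the class precisely when $s=O(\sqrt c)$.
- We prove a fast rate for Macro-Averaged AUC with no bound on the scores, no convexity of the class and no noise condition. Each label is charged according to its own frequency.
- We construct finite classes that match these rates up to universal constants, for Ranking loss once $n$ is large enough. They also show that, without sparsity, no Ranking bound free of $c$ can decay faster than $n^{-2/3}$.

## 2. Related Work

Wu & Zhu (2020) and Wu et al. (2021) proved $1/\sqrt n$ bounds for multi-label losses on norm-bounded classes, and Wu et al. (2023) did so for Macro-Averaged AUC. Zhang & Zhang (2025) considered bounds of the form $R\le2\widehat R+\widetilde O(B^2/n)$ for scores bounded by $B$. Their Macro-Averaged AUC bound has order $(n\min_j\mu_j)^{-1/2}$. Clémençon et al. (2008) obtained fast ranking rates under noise conditions. Shao & Wu (2025) obtained fast rates for Macro-Averaged AUC under boundedness and a Bernstein condition, whose constant can be exponential in $B$ for cross-entropy.

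The closest results concern ordinary logistic regression. Hazan et al. (2014) showed that proper learners cannot attain the rate $1/n$ with a constant polynomial in $B$. Foster et al. (2018) reduced the dependence to $\log B$ with the aggregating algorithm of Vovk (1998). Qian et al. (2024) removed it through a transductive argument, which we also use. These works treat pointwise losses, and the Hamming and Subset bounds below follow readily from their ideas. Our contribution concerns the pairwise metrics.

We borrow three further ideas. The passage from curvature of the Bayes risk to mixability is due to van Erven et al. (2012). Comparison of quadratic forms along paths comes from Markov chain theory (Diaconis & Saloff-Coste, 1993). That conditioning makes a typical pair of variables nearly independent was observed by Montanari (2008) and Raghavendra & Tan (2012).

## 3. Preliminaries

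Write $[c]=\{1,\dots,c\}$ and $\sigma(t)=1/(1+e^{-t})$. The letter $C$ denotes universal constants, which may change between occurrences.

### 3.1. Multi-Label Learning

The dataset $D$ consists of $n\ge2$ independent examples from a distribution $P$ on $\mathcal X\times\{\pm1\}^c$. Throughout, $\mathcal X$ is countable, for example $\mathbb Q^k$. This avoids questions of measurability. We write $Y^+$ and $Y^-$ for the relevant and irrelevant labels of $\boldsymbol y$.

Let $\mathcal F$ be any nonempty class of functions $\boldsymbol f:\mathcal X\to\mathbb R^c$, and let $\mathcal F_j$ be the class of their $j$-th components. A learner maps $D$ to a function $\hat{\boldsymbol f}:\mathcal X\to\mathbb R^c$, which need not belong to $\mathcal F$. For a risk $R$, its expected excess risk is

$$\Delta(\hat{\boldsymbol f})=\mathbb E_DR(\hat{\boldsymbol f})-\inf_{\boldsymbol f\in\mathcal F}R(\boldsymbol f).$$

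We consider only distributions for which this infimum is finite.

### 3.2. Related Evaluation Metrics

The base loss is always the cross-entropy $\ell_b(t)=\ln(1+e^{-t})$. For a score vector $v\in\mathbb R^c$, define

**Hamming Loss**: $\ell_H(v,\boldsymbol y)=\frac1c\sum_j\ell_b(y_jv_j)$.

**Subset Loss**: $\ell_S(v,\boldsymbol y)=\max_j\ell_b(y_jv_j)$.

**Ranking Loss**:
$$\ell_R(v,\boldsymbol y)=\frac1{|Y^+||Y^-|}\sum_{p\in Y^+}\sum_{q\in Y^-}\ell_b(v_p-v_q).$$

In each case the risk is $\mathbb E\,\ell(\boldsymbol f(x),\boldsymbol y)$. For **Macro-Averaged AUC**, take two independent examples and put

$$R_M(\boldsymbol f)=\frac1c\sum_{j=1}^c\mathbb E\big[\ell_b(f_j(x)-f_j(x'))\mid y_j=1,\ y_j'=-1\big].$$

Here we require $\mu_j:=\min\{P(y_j=1),P(y_j=-1)\}>0$. The four excess risks are denoted by $\Delta_H,\Delta_S,\Delta_R,\Delta_M$.

### 3.3. Related Complexity Measures

An unbounded class can have infinite covering numbers. A one-sided approximation is enough for our purposes. We extend every real function to an extra point $z_0$ by giving it the value $0$ there.

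**Definition 3.1** (Dominating number). A function $\tilde g$ *$\epsilon$-dominates* $g$ on a set $S$ if
$$\ell_b(\tilde g(z)-\tilde g(z'))\le\ell_b(g(z)-g(z'))+\epsilon\qquad\text{for all }z,z'\in S\cup\{z_0\}.$$
For a real-valued class $\mathcal G$, let $\mathcal N(\epsilon,\mathcal G,m)$ be the least $N$ such that every set $S$ of at most $m$ points admits a list of $N$ functions in which each $g\in\mathcal G$ is $\epsilon$-dominated by some member.

Let $\mathcal P(\mathcal F)=\{(j,x)\mapsto f_j(x):\boldsymbol f\in\mathcal F\}$ be the projection class. The *empirical entropies* are
$$d_n(\mathcal F)=1+\ln\mathcal N\big(\tfrac1n,\mathcal P(\mathcal F),(n+2)c\big),\qquad d_n(\mathcal F_j)=1+\ln\mathcal N\big(\tfrac1n,\mathcal F_j,n+2\big).$$
For a finite class, both are at most $1+\ln|\mathcal F|$. Since $\ell_b$ is 1-Lipschitz, an empirical $\ell_\infty$ cover of radius $\epsilon/2$ is also a dominating list. The next bound involves no norm at all.

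**Lemma 3.2.** *Suppose that the functions $(z,z')\mapsto g(z)-g(z')$, $g\in\mathcal G$, with $z_0$ allowed as an argument, have pseudo-dimension at most $k\ge1$. Then $\ln\mathcal N(\epsilon,\mathcal G,m)\le Ck\ln(2m/\epsilon)$ for $0<\epsilon\le1$.*

For all linear predictors on $k$ features, this gives $d_n(\mathcal F_j)=O(k\ln n)$ and $d_n(\mathcal F)=O(ck\ln(nc))$. ReLU networks with $W$ weights and $L$ layers have pseudo-dimension $O(WL\ln W)$ (Bartlett et al., 2019). On any finite set, two copies of a network and a gating layer compute the required differences. Hence $d_n(\mathcal F)=O(WL\ln W\ln(nc))$, whatever the size of the weights.

**Definition 3.3** (Mixability). A loss $\ell$ is *mixable with constant $K$* on a set of label vectors if, for every finitely supported random vector $V\in\mathbb R^c$ and every $\epsilon>0$, there is $\hat v\in\mathbb R^c$ such that
$$\ell(\hat v,\boldsymbol y)\le-K\ln\mathbb E\,e^{-\ell(V,\boldsymbol y)/K}+\epsilon$$
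for all $\boldsymbol y$ in that set. We call $\hat v$ a mixed prediction with slack $\epsilon$.

## 4. Fast Bounds for the Unbounded Base Loss

We first compare the gradient of the Ranking loss with its curvature. This yields mixability, and then the risk bounds. **All proofs are in the appendix.**

**Assumption 4.1.** For Ranking loss, the label vector lies almost surely in $\mathcal Y_s=\{\boldsymbol y:1\le|Y^+|\le s\}$, where $s\le c-1$ is known.

For $s=c-1$, this says only that the loss is defined. Label correlations are unrestricted.

**Lemma 4.2.** *Let $\boldsymbol y$ have any distribution with full support on $\mathcal Y_s$, and let $v$ minimize $\mathbb E\,\ell_R(v,\boldsymbol y)$. Then, for all $u\in\mathbb R^c$,*
$$\mathbb E\langle\nabla\ell_R(v,\boldsymbol y),u\rangle^2\le C\Big(1+\frac{s^2}c\Big)\,u^\top\mathbb E[\nabla^2\ell_R(v,\boldsymbol y)]\,u.$$

**Theorem 4.3.** *For all $1\le s\le c-1$, the loss $\ell_R$ is mixable on $\mathcal Y_s$ with constant $C(1+s^2/c)$.*

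**Theorem 4.4.** *Let $\mathcal F$ be any class on a countable input space. There is a learner such that, for every distribution satisfying Assumption 4.1,*
$$\Delta_R(\hat{\boldsymbol f})\le C\Big(1+\frac{s^2}c\Big)\frac{d_n(\mathcal F)}n.$$
*There are also learners that satisfy, respectively and for every distribution,*
$$\Delta_S(\hat{\boldsymbol f})\le\frac{2d_n(\mathcal F)}n,\qquad\Delta_H(\hat{\boldsymbol f})\le\frac2{cn}\sum_{j=1}^cd_n(\mathcal F_j).$$

*Remark* 4.5. Lemma 4.2 relies on every relevant label being compared with every irrelevant one. It fails for general pairwise data, even with three labels. Suppose that the outcome is "1 precedes 3" with probability $1-2a$, and "2 precedes 1" or "3 precedes 2" with probability $a$ each. The minimizer has $v_1-v_2=v_2-v_3=t$, where $t\to\infty$ as $a\to0$. For $u=(0,1,0)$, the second moment of the gradient is $2a\sigma(t)^2$ and the curvature is $2a\sigma(t)\sigma(-t)$. Their ratio $e^t$ is unbounded.

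*Remark* 4.6. If each label has separate parameters, $d_n(\mathcal F)$ itself grows with $c$. Theorems 4.4 and 5.5 of Zhang & Zhang (2025) state Subset bounds with only logarithmic dependence on $c$ in this decoupled case, but they fail there. Let $c=2n$, let $x$ be uniform on $\{e_0+e_j:j\in[c]\}$ for orthonormal vectors $e_j$, and make every label relevant. Take $w_j=e_0$ if the $j$-th point is sampled, and $w_j=e_0-e_j$ otherwise. With the squared base loss, the scores $\langle w_j,x\rangle$ have zero empirical Subset loss and risk at least $1/2$, while those bounds tend to zero. The cause is their inequality (8), which treats the separate $w_j$ as one vector. We do not use their bounds.

## 5. Fast Bounds for Macro-Averaged AUC

This risk involves two test instances, and the score of each must be chosen without seeing the other. We first treat one label $y\in\{\pm1\}$, with the unnormalized risk
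$$U_P(g)=\mathbb E\big[\mathbf 1\{y\ne y'\}\,\ell_b\big(y(g(x)-g(x'))\big)\big].$$

**Lemma 5.1.** *Let $\mathcal G$ be a real-valued class on a countable input space, let $n\ge1$ and $\epsilon>0$, and put $N=\mathcal N(\epsilon,\mathcal G,n+2)$. There is a learner such that, for every $P$,*
$$\mathbb E_DU_P(\hat g)\le\inf_{g\in\mathcal G}U_P(g)+\epsilon+\frac{4(1+\ln N)}{n+2}.$$

**Theorem 5.2.** *Let $\mathcal F$ be any class on a countable input space. There is a learner, which does not know the label frequencies, such that for every distribution with all $\mu_j>0$,*
$$\Delta_M(\hat{\boldsymbol f})\le\frac{21}c\sum_{j=1}^c\min\Big\{1,\frac{d_n(\mathcal F_j)}{n\mu_j}\Big\}.$$

*Remark* 5.3. For linear predictors on $k$ features, the $j$-th term is $O(k\ln n/(n\mu_j))$, with no restriction on the norms of the weights or inputs. A very rare label contributes only $O(1/c)$, whereas it makes a bound in terms of $\min_j\mu_j$ vacuous.

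## 6. Matching Lower Bounds

A class of size $2^d$ has empirical entropy at most $2d$. The following theorem therefore matches Theorems 4.4 and 5.2.

**Theorem 6.1.** *Let $d\ge1$ be an integer. In each case below, there are a finite input space and a class $\mathcal F$ such that every learner satisfies the stated inequality for some distribution.*

1. *If $n\ge d$, then $|\mathcal F|\le2^d$ and $\Delta_H\ge d/(20n)$. The same holds for $\Delta_S$.*
2. *If $1\le s\le c-1$ and $n\ge100s^3d$, then $|\mathcal F|\le2^d$, the distribution satisfies Assumption 4.1, and*
$$\Delta_R\ge\frac1{100}\Big(1+\frac{s^2}c\Big)\frac dn.$$
3. *For any $n$ and any prescribed $\mu_1,\dots,\mu_c\in(0,1/2]$, we have $|\mathcal F_j|\le2^d$ for all $j$, the distribution has these frequencies, and*
$$\Delta_M\ge\frac1{24c}\sum_{j=1}^c\min\Big\{1,\frac d{n\mu_j}\Big\}.$$

*Remark* 6.2. By (9) in the appendix, mixability with constant $K$ gives $\Delta_R\le(2+Kd\ln2)/n$ for these classes. Taking $d$ large shows that the order $1+s^2/c$ in Theorem 4.3 is exact. Also, for $n\ge100d$, the choice $s=c-1=\lfloor(n/100d)^{1/3}\rfloor$ gives $\Delta_R\ge C^{-1}(d/n)^{2/3}$. Thus no rate of order $d/n$ holds uniformly over all label sets and all $c$.

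## 7. Discussion

Our bounds hold in expectation and concern the surrogate risks of Section 3.2. Each of these risks, divided by $\ln2$, bounds the corresponding 0-1 risk. The lower bounds concern worst-case classes of a given size, so a particular class may be easier.

Improper prediction cannot be avoided in general. For $c=2$, Ranking loss is binary logistic loss, and the lower bound of Hazan et al. (2014) applies. Our Ranking learner aggregates a list that may be very large, and our AUC learner comes from a minimax argument. Efficient versions remain open. So does the exact Ranking rate for $n<100s^3d$, including whether $n^{-2/3}$ is attainable uniformly in $c$.

## 8. Conclusion

On countable input spaces, unbounded scores do not prevent fast expected excess risk for improper multi-label learners with the cross-entropy base loss. In the worst case and for large samples, Ranking loss costs a factor $1+s^2/c$ over the usual ratio of entropy to sample size. For Macro-Averaged AUC, the effective sample size of label $j$ is $n\mu_j$.

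## References

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

Diaconis, P. and Saloff-Coste, L. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 3, 1993.

Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: The importance of being improper. *COLT*, 2018.

Gao, W. and Zhou, Z.-H. On the consistency of AUC pairwise optimization. *IJCAI*, 2015.

Hazan, E., Koren, T., and Levy, K. Y. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

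Qian, J., Rakhlin, A., and Zhivotovskiy, N. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

Shao, X. and Wu, G. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167, 2025.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

van Erven, T., Reid, M. D., and Williamson, R. C. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 13, 2012.

Vovk, V. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56, 1998.

Wu, G. and Zhu, J. Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? *NeurIPS*, 2020.

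Wu, G., Li, C., Xu, K., and Zhu, J. Rethinking and reweighting the univariate losses for multi-label ranking: Consistency and generalization. *NeurIPS*, 2021.

Wu, G., Li, C., and Yin, Y. Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*, 2023.

Zhang, Y.-F. and Zhang, M.-L. Tight and fast bounds for multi-label learning. *ICML*, 2025.

# A. Appendix

## A.1. Appendix Outline

Section A.2 states two standard tools and proves Lemma 3.2. Sections A.3, A.4 and A.5 prove the results of Sections 4, 5 and 6, respectively.

## A.2. Preliminaries

**Lemma A.1** (Sion, 1958). *Let $\mathcal A,\mathcal B$ be convex subsets of topological vector spaces, one of them compact. If $F(a,b)$ is continuous and convex in $a$, and continuous and concave in $b$, then $\inf_a\sup_bF=\sup_b\inf_aF$.*

**Lemma A.2** (Sauer, 1972). *A class of pseudo-dimension at most $k$ produces at most $(M+1)^k$ patterns of answers to $M$ fixed tests of the form $g(z)\ge t$.*

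We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. For a finite measure $\nu$ on label vectors and the loss $\ell$ under consideration, the Bayes risk is $R^*(\nu)=\inf_v\sum_{\boldsymbol y}\nu(\boldsymbol y)\ell(v,\boldsymbol y)$.

### A.2.1. Proof of Lemma 3.2

Put $\delta=\epsilon/m$, and let $b$ be the least multiple of $\delta$ with $b\ge\ln(1/\epsilon)$. Sort the values of $g$ on $S\cup\{z_0\}$. Replace each consecutive gap $\gamma$ by $\min\{b,\delta\lfloor\gamma/\delta\rfloor\}$, keeping the value at $z_0$ equal to zero. Call the result $\tilde g$.

A negative difference moves toward zero, so its loss does not increase. A positive difference either remains at least $b$, and then has loss at most $e^{-b}\le\epsilon$, or decreases by at most $m\delta=\epsilon$. Hence $\tilde g$ $\epsilon$-dominates $g$.

The function $\tilde g$ is determined by the tests $g(z)-g(z')\ge r\delta$ for integers $0\le r\le b/\delta$. There are at most $(m+1)^2(b/\delta+1)$ such tests, and Lemma A.2 gives the claim. ∎

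## A.3. Fast Bounds for the Unbounded Base Loss

### A.3.1. Proof of Lemma 4.2

**Proof Sketch**: At the minimizer, the derivatives of the pairwise terms form a flow that is conserved at every label. A correctly ordered pair has curvature comparable to its flow, while a wrongly ordered pair may have almost none. Among low-scoring labels, sparsity forces the opposite pair to supply the missing curvature. Only $O(s)$ labels remain. Wrongly ordered pairs that involve them cost a factor $O(s)$ in a path argument, and form an $O(s/c)$ fraction of each example's pairs.

Write $Y=Y^+$, $N_Y=|Y|(c-|Y|)$ and $\mathbb E'Z=\mathbb E[Z/N_Y]$. Define
$$\pi_{pq}=\mathbb E'\mathbf 1\{p,q\in Y\},\qquad\pi_p=\pi_{pp},\qquad w_{pq}=\mathbb E'\mathbf 1\{p\in Y,\ q\notin Y\}=\pi_p-\pi_{pq}.$$
Sparsity gives $\sum_q\pi_{pq}\le s\pi_p$. The risk is $\sum_{p,q}w_{pq}\ell_b(v_p-v_q)$. With $\phi_{pq}=w_{pq}\sigma(v_q-v_p)$, stationarity reads
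$$\sum_q\phi_{pq}=\sum_q\phi_{qp}\qquad\text{for every }p.\tag{1}$$
Put
$$\mathcal E_Y(u)=\sum_{p\in Y,\,q\notin Y}e^{-|v_p-v_q|}(u_p-u_q)^2,\qquad\mathcal E(u)=\mathbb E'\mathcal E_Y(u).$$
Since $\ell_b''(t)\ge e^{-|t|}/4$, the Hessian form in the lemma is at least $\mathcal E(u)/4$.

Number the labels so that $v_1\ge\dots\ge v_c$, and let $A(t)=\sum_q\sigma(v_q-t)$. Adding a constant to $v$ does not change the loss. If $c>9s$, choose this constant so that $A(0)=9s$. Otherwise, choose it so that all scores are positive. Let $T=\{q:v_q>0\}$ be the top labels and $B=[c]\setminus T$ the bottom labels. In both cases,
$$|T|\le18s,\qquad\sum_{q\in B}e^{v_q}\le18s.\tag{2}$$
Call an ordered pair $(p,q)$ *exceptional* if $q\in T$ and $v_p<v_q$, and *regular* otherwise. Set
$$\mathcal I(u)=\sum_{(p,q)\text{ exceptional}}w_{pq}(u_p-u_q)^2.$$

**Step 1**: We show that
$$\sum_{(p,q)\text{ regular}}\phi_{pq}(u_p-u_q)^2\le6\,\mathcal E(u).\tag{3}$$
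Pairs with $v_p\ge v_q$ contribute at most $\mathcal E(u)$. The other regular pairs have $v_p<v_q\le0$, so we may suppose that $B\ne\emptyset$ and $A(0)=9s$.

Let $\lambda_p=\pi_pe^{-v_p}$ and $M(t)=\sum_q\lambda_q\sigma(v_q-t)$. Substitute $w_{pq}=\pi_p-\pi_{pq}$ in (1), divide by $e^{v_p}$, and use $e^t\sigma(-t)=\sigma(t)$. This gives
$$\Big|\sum_q(\lambda_p-\lambda_q)\sigma(v_q-v_p)\Big|\le s\lambda_p.\tag{4}$$

Fix $t\le0$, and let $p$ maximize $\lambda_p$ among labels with $v_p\le t$, if there are any. For every $q$,
$$(\lambda_p-\lambda_q)\sigma(v_q-v_p)\ge(\lambda_p-2\lambda_q)\sigma(v_q-t).$$
For $v_q\le t$, this follows from maximality. For $v_q>t$, it follows from $\sigma(v_q-t)\le\sigma(v_q-v_p)\le2\sigma(v_q-t)$. Summing over $q$ and applying (4), we obtain
$$\lambda_p\le\frac{2M(t)}{A(t)-s}\qquad\text{whenever }v_p\le t\le0.\tag{5}$$

Now let $v_p<v_q\le0$. Inequality (4) at $q$ gives $M(v_q)\le(A(v_q)+s)\lambda_q$. Since $A(v_q)\ge9s$, (5) yields $\pi_p\le\frac52e^{v_p-v_q}\pi_q$. Consequently,
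$$w_{pq}\le5e^{v_p-v_q}(w_{pq}+w_{qp}).$$
Indeed, this is trivial if $e^{v_q-v_p}\le5$. Otherwise $\pi_p\le\pi_q/2$, and we use $w_{pq}\le\pi_p$ and $w_{qp}\ge\pi_q-\pi_p\ge\pi_q/2$. These pairs therefore contribute at most $5\mathcal E(u)$, which proves (3).

**Step 2**: We reduce the bound on $\mathcal I$ to vectors that are constant on $B$. Suppose that $B\ne\emptyset$. Write $M=M(0)=\sum_q\pi_q\sigma(-v_q)$. By (5),
$$s\pi_p\le Me^{v_p}/4\le M/4\qquad(p\in B).$$
Let $u^*$ be a median of the values $u_q$ under the weights $\pi_q\sigma(-v_q)$. For $p\in B$, the set $Q=\{q:|u_q-u_p|\ge|u^*-u_p|\}$ has weight at least $M/2$. Since $\sigma(v_p-v_q)\ge e^{v_p}\sigma(-v_q)$,
$$\sum_{q\in Q}\phi_{qp}\ge e^{v_p}\sum_{q\in Q}(\pi_q-\pi_{pq})\sigma(-v_q)\ge e^{v_p}(M/2-s\pi_p)\ge Me^{v_p}/4.$$
All pairs $(q,p)$ with $p\in B$ are regular, so (3) implies
$$\sum_{p\in B}Me^{v_p}(u_p-u^*)^2\le24\,\mathcal E(u).$$
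For $p\in B$ we also have
$$\sum_{q\in T}w_{pq}\le18s\pi_p\le\tfrac92Me^{v_p},\qquad\sum_{q\in T}w_{qp}e^{v_p-v_q}\le2Me^{v_p}.$$
Let $\tilde u$ equal $u$ on $T$ and $u^*$ on $B$. Applying $(a+b)^2\le2a^2+2b^2$ to the pairs between $T$ and $B$ gives
$$\mathcal I(u)\le2\mathcal I(\tilde u)+C\mathcal E(u),\qquad\mathcal E(\tilde u)\le C\mathcal E(u).\tag{6}$$

**Step 3**: We prove that $\mathcal I(u)\le Cs\,\mathcal E(u)$. By (6), we may assume that $u=u^*$ on $B$. We may also assume that $T\ne\emptyset$.

Partition $T$ into nonempty blocks $J_1,\dots,J_m$ on which $\lceil v_q\rceil$ takes the values $t_1>\dots>t_m\ge1$. Set $J_{m+1}=B$ and $t_{m+1}=0$. For $i\le m$, let $U_i=J_1\cup\dots\cup J_i$, and let $o_i$ be the maximum minus the minimum of $u$ on $J_i\cup J_{i+1}$. With $\alpha(S)=\sum_{p\in S}e^{-v_p}$ and $\beta(S)=\sum_{q\in S}e^{v_q}$, define
$$\rho_i=e^{t_i}\alpha(U_i)+e^{-t_{i+1}}\beta(U_i^c),\qquad\Phi_{Y,i}=\alpha(U_i\cap Y)\,\beta(U_i^c\setminus Y).$$
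We have $\rho_i\ge1$. The $t_i$ are distinct integers, so the contributions of each label to $\sum_i\rho_i$ are bounded by a geometric series. Thus (2) gives $\sum_i\rho_i\le C(|T|+\beta(B))\le Cs$.

We claim that, for every $Y$,
$$\sum_{i=1}^m\frac{\Phi_{Y,i}\,o_i^2}{\rho_i}\le C\mathcal E_Y(u).\tag{7}$$
Let $\mathcal E_{Y,b}$ be the sum of the terms of $\mathcal E_Y(u)$ that involve label $b$, so that $\sum_b\mathcal E_{Y,b}=2\mathcal E_Y(u)$. Fix $i$ and put $W=U_i^c\setminus Y$. For $b\in T\cap(J_i\cup J_{i+1})$, $p\in U_i$ and $q\notin U_i$, we have
$$|v_p-v_b|\le v_p-t_{i+1}+1,\qquad|v_q-v_b|\le t_i-v_q.$$
Hence, for every $X\subseteq U_i\cap Y$,
$$\begin{aligned}\sum_{p\in X,\,q\in W}e^{v_q-v_p}(u_p-u_b)^2&\le e\rho_i\mathcal E_{Y,b}&&\text{if }b\notin Y,\\ \sum_{p\in X,\,q\in W}e^{v_q-v_p}(u_q-u_b)^2&\le\rho_i\mathcal E_{Y,b}&&\text{if }b\in Y.\end{aligned}\tag{8}$$

For $i<m$, choose $b,b'\in J_i\cup J_{i+1}$ with $|u_b-u_{b'}|=o_i$. There are three cases.

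*(a) Both labels are in $Y$, or neither is.* Apply (8) to both, with $X=U_i\cap Y$. This gives $\Phi_{Y,i}o_i^2\le2e\rho_i(\mathcal E_{Y,b}+\mathcal E_{Y,b'})$.

*(b) $b\in Y$, $b'\notin Y$ and $e^{t_i}\alpha(U_i\cap Y)\le2$.* Then $\Phi_{Y,i}\le2e^{t_{i+1}-t_i}\rho_i$. The pair $(b,b')$ alone gives $\mathcal E_{Y,b}\ge e^{t_{i+1}-t_i-1}o_i^2$. So the bound of case (a) holds again.

*(c) $b\in Y$, $b'\notin Y$ and $e^{t_i}\alpha(U_i\cap Y)>2$.* Let
$$X_i=\{p\in U_i\cap Y:e^{t_i}\alpha([p])\ge1\}.$$
The omitted labels lie in an initial segment of $\alpha$-mass less than $e^{-t_i}$. Thus $\alpha(X_i)\ge\alpha(U_i\cap Y)/2$. Write $u_b-u_{b'}=(u_b-u_q)+(u_q-u_p)+(u_p-u_{b'})$, square, and sum over $X_i\times W$ with weights $e^{v_q-v_p}$. By (8),
$$\Phi_{Y,i}o_i^2\le6e\rho_i(\mathcal E_{Y,b}+\mathcal E_{Y,b'})+6\sum_{p\in X_i}\mathcal E_{Y,p}.$$

Each label is chosen as $b$ or $b'$ for at most two indices $i$. If $p\in X_i$, then $\rho_i\ge e^{t_i}\alpha([p])\ge1$, so $\sum_{i:p\in X_i}\rho_i^{-1}\le(1-e^{-1})^{-1}$. The terms $i<m$ in (7) therefore sum to at most $C\mathcal E_Y(u)$.

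The term $i=m$ vanishes if $B=\emptyset$. Otherwise, $o_m\le2|u_b-u^*|$ for some $b\in J_m$, and $u_q=u^*$ on $W$. If $b\in Y$, apply the second line of (8). If $b\notin Y$, write $u_b-u^*=(u_b-u_p)+(u_p-u_q)$ and apply the first line. In both cases,
$$\Phi_{Y,m}(u_b-u^*)^2\le2e\rho_m\mathcal E_{Y,b}+2\mathcal E_Y(u).$$
This proves (7).

Summing (1) over $U_i$ shows that equal flows cross this cut in the two directions. Therefore
$$\sum_{p\notin U_i,\,q\in U_i}w_{pq}\le2\sum_{p\notin U_i,\,q\in U_i}\phi_{pq}=2\sum_{p\in U_i,\,q\notin U_i}\phi_{pq}\le2\,\mathbb E'\Phi_{Y,i}.$$
Exceptional pairs within one block contribute at most $e\,\mathcal E(u)$ to $\mathcal I(u)$. If $q\in J_a$ and $p\in J_{a'}$ with $a<a'$, the Cauchy–Schwarz inequality gives
$$(u_p-u_q)^2\le\Big(\sum_{i=a}^{a'-1}o_i\Big)^2\le Cs\sum_{i=a}^{a'-1}\frac{o_i^2}{\rho_i}.$$
Multiplying by $w_{pq}$, summing, and using (7), we conclude that
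$$\mathcal I(u)\le e\,\mathcal E(u)+Cs\,\mathbb E'\sum_i\frac{\Phi_{Y,i}o_i^2}{\rho_i}\le Cs\,\mathcal E(u).$$

**Step 4**: We have
$$\langle\nabla\ell_R(v,\boldsymbol y),u\rangle=\frac1{N_Y}\sum_{p\in Y,\,q\notin Y}\sigma(v_q-v_p)(u_q-u_p).$$
By (2), the fraction of exceptional pairs in this sum is at most $\min\{1,18s/(c-s)\}\le19s/c$. Apply the Cauchy–Schwarz inequality separately to the regular and exceptional pairs. By (3) and Step 3,
$$\mathbb E\langle\nabla\ell_R(v,\boldsymbol y),u\rangle^2\le12\,\mathcal E(u)+\frac{38s}c\,\mathcal I(u)\le C\Big(1+\frac{s^2}c\Big)\mathcal E(u).\qquad∎$$

### A.3.2. Proof of Theorem 4.3

Let $K$ be the factor in Lemma 4.2.

**Step 1**: We show that $R^*-KH$ is convex on distributions $\nu$ with full support on $\mathcal Y_s$. For such $\nu$, all $w_{pq}$ with $p\ne q$ are positive. On the subspace $\sum_pv_p=0$, the risk is therefore coercive and has a positive definite Hessian $\mathbf H$. By the implicit function theorem, its minimizer $v$ depends smoothly on $\nu$.

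Take a direction $\delta$ of total mass zero, and put
$$g=\sum_{\boldsymbol y}\delta(\boldsymbol y)\nabla\ell_R(v,\boldsymbol y),\qquad u=\mathbf H^{-1}g,\qquad\chi=\sum_{\boldsymbol y}\frac{\delta(\boldsymbol y)^2}{\nu(\boldsymbol y)}.$$
The second derivatives of $R^*$ and $H$ along $\delta$ are $-g^\top u$ and $-\chi$, respectively. The Cauchy–Schwarz inequality and Lemma 4.2 give $(g^\top u)^2\le\chi K\,u^\top\mathbf Hu=\chi K\,g^\top u$. Hence $g^\top u\le K\chi$, as required.

**Step 2**: Let $\tau$ be a finitely supported law on score vectors, and put $m(\boldsymbol y)=-K\ln\mathbb E_\tau e^{-\ell_R(V,\boldsymbol y)/K}$. Draw $\boldsymbol y$ from a fully supported $\nu$, and then draw $V$ from the law $\tau_{\boldsymbol y}\propto\tau\,e^{-\ell_R(\cdot,\boldsymbol y)/K}$. The conditional law $\nu_V$ of $\boldsymbol y$ given $V$ has full support, and
$$\mathbb E\,m(\boldsymbol y)=\mathbb E\,\ell_R(V,\boldsymbol y)+K\,\mathbb E\,\mathrm{KL}(\tau_{\boldsymbol y}\|\tau)\ge\mathbb E\,R^*(\nu_V)+K\,I(V;\boldsymbol y)\ge R^*(\nu).$$
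The last step is Jensen's inequality for $R^*-KH$.

Since the loss is nonnegative, $(1-t)R^*(\nu)\le R^*((1-t)\nu+t\nu')$ for all distributions $\nu,\nu'$. Letting $t\downarrow0$ extends $R^*(\nu)\le\mathbb E_\nu m$ to every $\nu$. Lemma A.1 now gives
$$\inf_v\max_{\boldsymbol y}\,[\ell_R(v,\boldsymbol y)-m(\boldsymbol y)]=\sup_\nu\,[R^*(\nu)-\mathbb E_\nu m]\le0.\qquad∎$$

### A.3.3. Proof of Theorem 4.4

Let $\ell$ be one of the three losses, and suppose that it is mixable with constant $K$. For each set $S$ of at most $n+1$ instances, fix a $(1/n)$-dominating list for $\mathcal P(\mathcal F)$ on $[c]\times S$, of size at most $N=e^{d_n(\mathcal F)-1}$.

Given $D$ and a test instance $x$, take $S=\{x_1,\dots,x_n,x\}$. For $t=0,\dots,n$, weight each member $\tilde{\boldsymbol f}$ of the list in proportion to
$$\exp\Big(-\frac1K\sum_{i\le t}\ell(\tilde{\boldsymbol f}(x_i),\boldsymbol y_i)\Big).$$
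Let $\hat v_t(x)$ be a mixed prediction for the values $\tilde{\boldsymbol f}(x)$, with slack $1/n$, chosen by a fixed rule. Output $\hat{\boldsymbol f}(x)=\frac1{n+1}\sum_t\hat v_t(x)$.

Call the test example $(x_{n+1},\boldsymbol y_{n+1})$. Exchanging it with example $t+1$ does not change $S$. By convexity of the loss,
$$\mathbb ER(\hat{\boldsymbol f})\le\frac1{n+1}\,\mathbb E\sum_{t=0}^n\ell(\hat v_t(x_{t+1}),\boldsymbol y_{t+1}).$$
The logarithms in Definition 3.3 telescope, so this sum is at most
$$\min_{\tilde{\boldsymbol f}}\sum_{i=1}^{n+1}\ell(\tilde{\boldsymbol f}(x_i),\boldsymbol y_i)+K\ln N+\frac{n+1}n.$$
Each loss is an average or a maximum of terms covered by Definition 3.1. Replacing any $\boldsymbol f\in\mathcal F$ by a dominating member thus adds at most $1/n$ per example. Hence
$$\Delta(\hat{\boldsymbol f})\le\frac{2+K\ln N}n.\tag{9}$$
Together with Theorem 4.3, this proves the Ranking bound.

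The quantities $e^{-\ell_S}$ and $e^{-\ell_H}$ are the minimum and the geometric mean of the numbers $\sigma(y_jv_j)$. Both are concave in the probabilities $\sigma(v_j)$. The rule $\sigma(\hat v_j)=\mathbb E\sigma(V_j)$ therefore gives $K=1$. Apply (9) to $\mathcal F$ for Subset loss, and to each $\mathcal F_j$ separately for Hamming loss. ∎

## A.4. Fast Bounds for Macro-Averaged AUC

### A.4.1. Proof of Lemma 5.1

**Proof Sketch**: For independent labels, the log-odds minimize the pairwise logistic risk (see Gao & Zhou, 2015). Under a prior on $P$, the two test labels are dependent. However, their dependence is bounded by the entropy reduction from one more example, and these reductions telescope. The posterior log-odds are therefore nearly optimal at some sample size. A minimax argument removes the prior.

Assume that $N<\infty$. Fix a dominating list for each set of at most $n+2$ instances.

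**Step 1**: Let $(P_\theta,g_\theta)$ be a random pair with finitely many values, where $g_\theta\in\mathcal G$ and $U_{P_\theta}(g_\theta)<\infty$. Given $\theta$, draw $(x,y)$, $(x',y')$ and $(x_i,y_i)_{i\ge1}$ independently from $P_\theta$. For $0\le m\le k$, set
$$D_{m,k}=(x_1,\dots,x_k,y_1,\dots,y_m),\qquad h_{m,k}=H(y\mid x,D_{m,k})\in[0,\ln2].$$

Fix $m\le k\le n$ and write $\Omega=(x,x',D_{m,k})$. Let $G\in[N]$ index the first member $\tilde g$ that dominates $g_\theta$ in the list for $\{x_1,\dots,x_k,x,x'\}$. Let $Q$ be the conditional law of $(y,y')$ given $(\Omega,G)$. Let $q_x$ be the conditional law of $y$ given $(x,D_{m,k})$, defined arbitrarily on null events, and put $\widehat Q=q_x\otimes q_{x'}$. Then
$$\mathbb E\,\mathrm{KL}(Q\|\widehat Q)=2h_{m,k}-H(y,y'\mid\Omega)+I(y,y';G\mid\Omega).$$
By exchangeability,
$$H(y,y'\mid\Omega)\ge H(y\mid\Omega,y')+H(y'\mid\Omega,y)=2h_{m+1,k+1}.$$

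Let $\eta_{r,k}\in[0,\ln N]$ be the entropy of $G$ given all $k+2$ instances and $r$ of their labels. The choice of these labels is immaterial, because $G$ depends symmetrically on the instances. Thus
$$\mathbb E\,\mathrm{KL}(Q\|\widehat Q)\le2(h_{m,k}-h_{m+1,k+1})+(\eta_{m,k}-\eta_{m+2,k}).$$
Sum over the $(n+1)(n+2)/2$ pairs $0\le m\le k\le n$. For each value of $k-m$, the first term telescopes to at most $2\ln2$. For each $k$, the second telescopes to at most $2\ln N$. Some pair $(m,k)$ therefore satisfies
$$\mathbb E\,\mathrm{KL}(Q\|\widehat Q)\le\frac{4\ln(2N)}{n+2}.$$

**Step 2**: For this pair, replace each probability $q_x(\pm1)$ by $(1-2\delta)q_x(\pm1)+\delta$. This increases the divergence by at most $-2\ln(1-2\delta)$. We can choose $\delta>0$, depending only on $n$, so that the expected divergence is at most $4(1+\ln N)/(n+2)$.

Output $\hat g(x)=\ln(q_x(1)/q_x(-1))$, which is bounded in absolute value by $b=\ln(1/\delta)$. On the event $E=\{y\ne y'\}$,
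$$\ell_b\big(y(\hat g(x)-\hat g(x'))\big)=-\ln\widehat Q(y,y'\mid E).$$
The corresponding loss of $\tilde g$ is the log loss of a distribution on the two outcomes in $E$. That distribution is determined by $(\Omega,G)$, so its conditional expected loss is at least that of $Q(\cdot\mid E)$. Domination and the chain rule for relative entropy give
$$\begin{aligned}\mathbb E[U_{P_\theta}(\hat g)-U_{P_\theta}(g_\theta)]&\le\epsilon+\mathbb E\big[Q(E)\,\mathrm{KL}\big(Q(\cdot\mid E)\,\|\,\widehat Q(\cdot\mid E)\big)\big]\\&\le\epsilon+\mathbb E\,\mathrm{KL}(Q\|\widehat Q)\le\epsilon+\frac{4(1+\ln N)}{n+2}=:\gamma.\end{aligned}$$

**Step 3**: Learners with scores in $[-b,b]$ form a countable product of intervals, which is convex, compact and metrizable. For each $(P,g)$ with $g\in\mathcal G$ and $U_P(g)<\infty$, the quantity $\mathbb E_DU_P(\hat g)-U_P(g)$ is convex in the learner. It is also continuous, by bounded convergence. So the learners for which it is at most $\gamma$ form a closed set.

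By Step 2 and Lemma A.1, any finitely many of these sets intersect. By compactness, all of them do, and any learner in the intersection proves the lemma. ∎

### A.4.2. Proof of Theorem 5.2

Fix a label, and write $\mu=\mu_j$ and $d=d_n(\mathcal F_j)\ge1$. Its normalized risk is $U_P/(2\mu(1-\mu))$. Apply Lemma 5.1 with $\epsilon=1/n$ to the last $\lfloor n/2\rfloor$ examples. The resulting scorer has normalized expected excess risk at most $9d/(n\mu)$.

Use this scorer on the event $E$ that the other examples contain at least $d$ of each sign. Otherwise output zero, which has risk $\ln2$. By independence, the expected excess risk is at most
$$\Pr(E)\,\frac{9d}{n\mu}+\Pr(E^c)\ln2.$$
Markov's inequality gives $\Pr(E)\le\min\{1,n\mu/d\}$. If $n\mu\ge4d$, Chebyshev's inequality for the two counts gives $\Pr(E^c)\le16/(n\mu)$. In all cases, then, $\Pr(E^c)\le16\min\{1,d/(n\mu)\}$. The total is at most $21\min\{1,d/(n\mu)\}$.

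Finally, average over the labels. The infimum of $R_M$ over $\mathcal F$ is at least the average of the infima over the classes $\mathcal F_j$. ∎

## A.5. Matching Lower Bounds

### A.5.1. Proof of Theorem 6.1

**Proof Sketch**: As in Assouad's method, we hide $d$ independent bits in rare examples. For Ranking loss, common label sets arrange $s+1$ labels in a chain, and a rare label set contradicts every link at once.

**Step 1**: We give a common construction for parts 1 and 2. Let $\nu,\nu_0,\nu_1$ be measures on label vectors, where $\nu$ has mass at most $1/(2d)$ and $\nu_0,\nu_1$ have mass at most $1/(2n)$. Suppose that
$$\Gamma:=R^*\big(\nu+\tfrac{\nu_0+\nu_1}2\big)-\tfrac12R^*(\nu+\nu_0)-\tfrac12R^*(\nu+\nu_1)>0.$$
Take $\mathcal X=[d]\cup\{*\}$ and a uniformly random $\theta\in\{0,1\}^d$. Under $P_\theta$, instance $i$ carries the measure $\nu+\nu_{\theta_i}$. The remaining mass, which is nonnegative since $n\ge d$, sits at $*$ with a fixed label vector.

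Define the $i$-th rare component to be $\nu_{\theta_i}$ at instance $i$, together with enough mass at $*$ to total $1/(2n)$. With probability at least $1/2$, independently of $\theta$, no example comes from this component. On that event, $\theta_i$ is uniform given the data, so the expected excess over the Bayes risk at instance $i$ is at least $\Gamma$.

Excess over the Bayes risk is nonnegative at every instance. Its expected total is therefore at least $d\Gamma/2$. Let $\mathcal F$ contain, for each $\theta$, one function within $d\Gamma/6$ of the Bayes risk of $P_\theta$. Then $\Delta\ge d\Gamma/3$ for some $\theta$.

**Step 2**: Take $\nu=0$, and give $\nu_0$ and $\nu_1$ mass $1/(2n)$ each. For Hamming and Subset loss, place them on the all-positive and all-negative vectors. Then $\Gamma=\ln2/(2n)$, which proves part 1.

For Ranking loss, the uniform law on $k$ singleton label sets has Bayes risk $\frac{k-1}{c-1}\ln2$. The lower bound follows from $\ell_b(t)+\ell_b(-t)\ge2\ln2$, and it is approached by giving these $k$ labels a common large score. Let $\nu_0,\nu_1$ be uniform on two disjoint families of $k=\lfloor c/2\rfloor$ singletons. Then
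$$\Gamma=\frac{k\ln2}{2n(c-1)}\ge\frac{\ln2}{4n}.\tag{10}$$

**Step 3**: We obtain the factor $s^2/c$. Put
$$a=\frac1{2d(c-1)s^3},\qquad z=\frac{ds^3}n\le\frac1{100},\qquad S=\frac{s(s+1)}2.$$
Let $\nu$ give mass $ar^2(c-r)$ to $Y^+=[r]$ for each $r\in[s]$. Its total mass is at most $1/(2d)$. Let $\nu_0=0$, and let $\nu_1$ give mass $1/(2n)=az(c-1)$ to $Y^+=\{s+1\}$. Decreasing scores with large gaps show that $R^*(\nu)=0$.

For any $v$, write $\delta_r=v_r-v_{r+1}$. In the loss of $[r]$, keep only the pair $(r,r+1)$. In the loss of $\{s+1\}$, keep only the labels $q\le s$, and use $\ell_b(-t)\ge t$ and $\sum_{q\le s}(v_q-v_{s+1})=\sum_rr\delta_r$. Since $\min_t[\ell_b(t)+xt]$ is the binary entropy $h(x)$,
$$R^*(\nu+\nu_1/2)\ge\inf_\delta\,a\sum_{r=1}^sr\Big[\ell_b(\delta_r)+\frac z2\delta_r\Big]=aS\,h(z/2)\ge\frac{aSz}2\Big(\ln\frac1z+1.68\Big).$$
In the other direction, take $v_p=p\ln z$. Then $\ell_b(v_p-v_q)\le z^{q-p}$ for $p<q$. Using $\ell_b(-t)=t+\ell_b(t)$, we get
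$$R^*(\nu+\nu_1)\le\frac{aSz}{(1-z)^2}+az\Big(S\ln\frac1z+\frac{2z}{1-z}\Big)\le aSz\Big(\ln\frac1z+1.05\Big).$$
Hence $\Gamma\ge0.3\,aSz\ge s^2/(14cn)$. The better of this construction and (10) has $\Gamma\ge(1+s^2/c)/(28n)$. With Step 1, this proves part 2.

**Step 4**: For part 3, first consider one label, positive with probability $\mu$. Put $\beta=\min\{1,d/(2n\mu)\}$ and draw $\theta\in\{\pm1\}^d$ uniformly. Negative instances are uniform on $[d]\times\{\pm1\}$. A positive instance equals $(i,\theta_i)$ with probability $\beta/d$ for each $i$, and equals $*$ otherwise.

Let $g_\theta$ equal $2b$ at $*$, $b$ at the points $(i,\theta_i)$, and zero elsewhere. Its risk is at most $\frac\beta2\ln2+e^{-b}$. The risk of any $g$ is at least
$$\frac\beta{2d^2}\sum_{i,k}\ell_b\big(g(i,\theta_i)-g(k,\theta_k)\big)+\frac\beta{2d^2}\sum_{i,k}\ell_b\big(g(i,\theta_i)-g(k,-\theta_k)\big).$$
By Jensen's inequality, the first sum is at least $d^2\ln2$.

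Let $J$ be the set of indices that occur in no positive training example. Then $\mathbb E|J|\ge d/2$, and the signs $(\theta_i)_{i\in J}$ are uniform given the data. In the second sum restricted to $J\times J$, the arguments have conditional average zero. That sum therefore has expectation at least $\mathbb E|J|^2\ln2\ge d^2\ln2/4$. For large $b$, the expected excess risk is at least
$$\frac{\beta\ln2}8-e^{-b}\ge\frac1{24}\min\Big\{1,\frac d{n\mu}\Big\}.$$

For $c$ labels, take the independent product of these constructions, and let $f_j$ depend on the $j$-th coordinate of the instance. The other coordinates carry no information about the $j$-th problem. By convexity, averaging a learner's $j$-th score over them cannot increase its risk. The bound thus holds for each label on average over the hidden signs, and averaging over the labels proves part 3. ∎
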